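\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Ro}{\mathsf{R}}
\newcommand{\Ma}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bo}{\bm{o}}

\begin{document}

\title[MFG without full information equilibria]
{A Monotone Mean Field Game in Discrete Time with no Stationary Full Information Equilibrium for any $N\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N$-person games attached to a discrete time mean field game when every player sees the current states of all players. We construct a single model in which this game has no exact Nash equilibrium in stationary Markov strategies for any $N\geq3$, either for the ergodic cost or for any discount factor. The state space is compact, the players move independently under a Doeblin condition, and the cost is separable, pairwise and strictly monotone. The model satisfies all the hypotheses under which Biswas proved existence and convergence of equilibria for players who see only their own states. For $N=2$ we show that an equilibrium exists if the action set is finite, the kernel is dominated and minorized, and the control acts at only countably many states. The last condition cannot be dropped.
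\end{abstract}

\maketitle

\section{\bf Introduction}

This article asks whether the results of Biswas \cite{biswas} on $N$-person games survive when the players can see each other. In \cite{biswas} each player controls its own Markov chain and pays a long run average cost that depends on the empirical measure of the others. A player sees only its own state. Under stability, minorization and continuity hypotheses, it is shown there that the mean field game (MFG) has a solution and that the $N$-person game has a stationary Nash equilibrium. Under a further convexity hypothesis the equilibria converge to MFG solutions. The minorization condition serves in \cite{biswas} as the substitute for the non-degeneracy of a controlled diffusion.

With full information there are two questions: (1) whether stationary equilibria exist, and (2) whether they converge. For non-degenerate diffusions on the torus with quadratic control costs, the answer to (1) is positive \cite{BF}, and attention has gone to (2). We show that in discrete time (1) can fail for all $N\geq 3$ at once, although the MFG is strictly monotone and has a unique solution. For such a model there are no exact stationary equilibria whose limit could be studied.

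We briefly review earlier work. MFG originate in \cite{HMC,LL}. Ergodic games in which players see only their own states are treated in \cite{LL,feleqi,ABC} for diffusions and in \cite{biswas,saldi,wiecek} in discrete time. Under full information, convergence on a finite horizon is proved in \cite{CDLL,lacker}. For the ergodic cost it can fail for strategies with memory \cite{CR}, while \cite{TZ} obtains convergence results for open loop controls. These papers do not exhibit an $N$-person game without stationary equilibria.

The closest results come from the theory of stochastic games. Stationary equilibria exist for countable state spaces, under recurrence conditions if the cost is ergodic \cite{federgruen}. For discounted games with dominated transitions they exist if a part of the state can serve as a public random device \cite{NR,duggan,HS}. Levy and McLennan \cite{LM}, correcting \cite{levy}, gave a discounted game with dominated transitions and no stationary equilibrium. Its eight players share one state variable, have different payoff functions, and enter each other's payoffs through their actions. An $N$-person MFG has none of these features. Its dynamics are uncoupled, its players are identical, and one kernel and one cost have to serve for every $N$. We know of no earlier example of non-existence in this class.

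The contributions of this article are the following.
\begin{itemize}
\item[--] We construct a model that satisfies (A1)--(A7) of \cite{biswas} and has a separable, strictly monotone, pairwise cost. It has a unique MFG solution, and for each $N$ a unique equilibrium in the sense of \cite{biswas} (Theorem~\ref{T-mfg}).
\item[--] We prove that under full information this model has no stationary Nash equilibrium for any $N\geq3$, for ergodic or discounted cost (Theorem~\ref{T-main}). Randomized and asymmetric strategies are allowed.
\item[--] We show that the bound $N\geq 3$ is sharp among finite action models with a dominated, minorized kernel that is controlled at countably many states. Without countability, existence can fail for $N=2$ as well (Theorem~\ref{T-two}).
\end{itemize}

The proof reduces every equilibrium to an equilibrium of a stopping game between two players, driven by the state of a third. For the stopping game we borrow from \cite{LM} the idea that regularity of continuation values rules out ties. The use of an injective kernel to force mixing goes back to \cite{KRS}. The main task is the reduction, because the other $N-3$ players offer two ways to restore existence. Their states could act as a public random device. They could also keep a collective memory and use it to punish, since the Doeblin constant of the joint chain is exponentially small in $N$. The model is designed so that neither is possible.

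Section~\ref{S-model} recalls the assumptions and defines the model, and Section~\ref{S-mfg} solves its MFG. Section~\ref{S-nash} states the main result and estimates the value functions. Section~\ref{S-two} deals with two players. The proof of the main result is completed in Section~\ref{S-proof}.

\subsection{Notation}
We write $\Pm(\X)$ for the Borel probability measures on $\X$, $\delta_x$ for the Dirac mass at $x$, and $\Ind_B$ for the indicator of $B$. The $N$-fold product of a measure $\lambda$ is $\lambda^N$. Bold letters denote $N$-tuples, and $n=N-1$. Functions of actions are extended to independent mixed actions by taking expectations.

\section{\bf Model and Assumptions}\label{S-model}

A model consists of compact metric spaces $\X$ and $\U$ of states and actions, a Borel kernel $P(dy|x,u)$, and a continuous cost $r\colon\X\times\U\times\Pm(\X)\to\mathbb{R}_+$. For a stationary control $v\colon\X\to\Pm(\U)$ let $\eta_v$ be the invariant measure, and let $\G$ be the set of all $\eta_v$.

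Since $\X$ is compact, (A1), (A4) and the growth conditions in (A5) of \cite{biswas} hold with a constant Lyapunov function and small set $\X$. The other hypotheses of \cite{biswas} follow from the conditions below, which keep their labels.
\begin{itemize}
\item[\bf(A2)] The stationary controls, identified almost everywhere with respect to a reference measure, carry a compact metric in which pointwise convergent sequences converge. The map $(x,v)\mapsto\E^v_x f(X_k,v(X_k))$ is continuous for all $k\geq1$ and $f\in C(\X\times\U)$.
\item[\bf(A3)] $P(\cdot|x,u)\geq\gamma\nu$ for some $\gamma\in(0,1)$ and $\nu\in\Pm(\X)$, and all $x,u$.
\item[\bf(A5)] $r(x,u,\cdot)$ is Lipschitz for the $1$-Wasserstein metric, uniformly in $(x,u)$.
\item[\bf(A6)] $v\mapsto\eta_v$ is continuous in total variation.
\item[\bf(A7)] $\U$ is convex. Given $\mu_1,\dots,\mu_N\in\G$, let $\bar r(x,u)$ be the expectation of $r(x,u,\frac1N\sum_j\delta_{Y_j})$ for independent $Y_j\sim\mu_j$. Let $V$ solve the ergodic optimality equation for $\bar r$. Then $u\mapsto\bar r(x,u)+\int V\,dP(\cdot|x,u)$ is strictly convex, uniformly in $N$.
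\end{itemize}
We also impose the strict Lasry--Lions condition, which implies the uniqueness condition in \cite[Remark~3.1]{biswas}.
\begin{itemize}
\item[\bf(M)] $r(x,u,\mu)=c(x,u)+\int\varphi(x,y)\,\mu(dy)$, and $\iint\varphi\,d(\mu-\mu')\,d(\mu-\mu')>0$ whenever $\mu\neq\mu'$.
\end{itemize}

\subsection{The dynamics}
Fix $\eps=1/20$ and $\gamma=1-2\eps=9/10$. Let $Z_1=[0,1]$, $Z_2=[3,4]$ and $Z=Z_1\cup Z_2$.

The actions are a default action $0$ and the four elements $a=(k,e)$ of $A=\{1,2\}\times\{0,1\}$. We call $k$ the \emph{type} of $a$. Let $\Ro$ be the set of four \emph{roles} $(d,t)$, with $d\in\{1,2\}$ and $t\in\{0,1\}$. A role is \emph{active} if $t=1$. Let $\Ma=\Ro\times A$ be the set of sixteen \emph{marks}, and put $Y=\Ro\cup\Ma$. The state space is
\[
\X=Z\cup Y\cup\{\circ,*,\flat\}.
\]
We regard it as a subset of $\mathbb{R}$ by placing the $23$ isolated points at the integers $6,\dots,28$.

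Let $\lambda\in\Pm(\X)$ give mass $\gamma$ to $\circ$ and mass $\eps/22$ to each other isolated point, and let it equal $\eps/2$ times Lebesgue measure on $Z$. The transitions are as follows.
\begin{itemize}
\item[(P1)] From $\circ$ the next state has law $\lambda$.
\item[(P2)] From $z\in Z$ the chain moves into $Z$ with density $\eps e^{-(z-y)^2}$, and otherwise to $\circ$.
\item[(P3)] From $\Ma\cup\{*,\flat\}$, and from a role under the action $0$, it moves to $\circ$ with probability $\gamma$ and to $*$ with probability $2\eps$.
\item[(P4)] From the role $x=(d,t)$ under $a=(k,e)$, it moves to $\circ$ with probability $\gamma$, to the mark $(x,a)$ with probability $\eps$, and to the role $(d,t')$ with probability $\eps$. Here $t'=te$ if $k=d$, and $t'=t$ otherwise.
\end{itemize}
Thus the action matters only on $\Ro$. We have $P(\cdot|x,u)\geq\gamma\delta_\circ$, and $P(\cdot|x,u)$ has a uniformly bounded density with respect to $\lambda$. If $Y\cup\{*\}$ is collapsed to one point, the result is an uncontrolled Markov chain, which we call the \emph{collapsed chain}.

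\subsection{The cost}
For $e_1,e_2\in\{0,1\}$ define $\ell^k_d=\ell^k_d(e_1,e_2)$ by
\begin{equation}\label{ell}
\begin{aligned}
\ell^1_1&=2e_2-1, &\qquad \ell^1_2&=2e_1-1+|e_1-e_2|,\\
\ell^2_1&=1-2e_2, &\qquad \ell^2_2&=0 .
\end{aligned}
\end{equation}
These numbers lie in $[-1,2]$. For $x\in Y$ and $y\in\X$ put
\[
b(x,y)=\begin{cases}
5 & \text{if } x=y,\\
\ell^k_d(e_1,e_2) & \text{if } x=((d,1),(k,e_d)),\ y=((3-d,1),(k,e_{3-d})),\\
1100 & \text{if } x\in\Ma,\ y=\flat,\\
-10 & \text{if } x \text{ is a mark whose action has type } k,\ y\in Z_k,\\
0 & \text{otherwise.}
\end{cases}
\]
Let $\varphi_1(x,y)=b(x,y)$ for $x\in Y$, let $\varphi_1(\flat,y)=-\sum_{x\in Y}b(x,y)$, and let $\varphi_1(x,y)=0$ for all other $x$. For a large constant $L$, fixed in Lemma~\ref{L-hyp}, let
\[
\varphi_0(x,y)=L\Big(\Ind_{\{x=y\in\{\circ,\flat\}\}}+\sum_{k=1}^2\Ind_{Z_k}(x)\Ind_{Z_k}(y)\Big)+e^{-(x-y)^2}\Ind_Z(x)\Ind_Z(y)+\|\varphi_1\|_\infty .
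\]
The interaction is $\varphi=\varphi_0+\varphi_1\geq0$, and $r$ has the form in (M). We use two versions of the model.
\begin{itemize}
\item[--] In the \emph{finite model}, $\U=A\cup\{0\}$ and $c=0$.
\item[--] In the \emph{convex model}, $\U$ is the closed unit ball of $\mathbb{R}^A$, $c(x,u)=|u|^2\Ind_{\{x\notin\Ro\}}$, and
\[
P(\cdot|x,u)=(1-|u|^2)P(\cdot|x,0)+\sum_{a\in A}u_a^2\,P(\cdot|x,a).
\]
We identify $a\in A$ with the corresponding unit vector.
\end{itemize}

Three properties will be used repeatedly. First, $\varphi_0$ depends only on the collapsed states. Second,
\begin{equation}\label{neutral}
\int\varphi_1(x',y)\,P(dx'|x,u)=0\quad\text{for all } y,\quad\text{if } x\notin\Ro\text{ or }u=0 .
\end{equation}
For $x=\circ$ this holds because $\lambda$ gives the same mass to $\flat$ and to each point of $Y$. In the other cases the next state is not in $Y\cup\{\flat\}$.

Third, for $x\in\Ro$ and $a=(k,e)$ put $\psi_{x,a}(y)=\eps^{-1}\int\varphi_1(x',y)P(dx'|x,a)$. By (P4),
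\begin{equation}\label{psi}
\begin{gathered}
\psi_{x,a}(\flat)=1100,\qquad \psi_{x,a}=-10\text{ on }Z_k,\qquad \psi_{x,a}=0\text{ on }Z_{3-k}\cup\{\circ,*\},\\
\psi_{x,a}\geq-1\text{ on }\Ma,\qquad \psi_{x,a}\geq0\text{ on }\Ro .
\end{gathered}
\end{equation}

\begin{lemma}\label{L-hyp}
If $L$ is large, both models satisfy (A1)--(A6) and (M).
\end{lemma}

\begin{proof}
(A3) holds with $\nu=\delta_\circ$, and (A5) holds because $\varphi$ is Lipschitz.

As in \cite{biswas}, give the stationary controls the weak$^*$ topology, here with reference measure $\lambda$. It is compact and metrizable, and pointwise convergence implies convergence in it. The kernel $P_v$ of a control $v$ depends only on the values of $v$ at the four roles, which are atoms of $\lambda$. Hence $v\mapsto P_v(\cdot|x)$ is continuous in total variation, uniformly in $x$. This gives (A6), since
\[
\|\eta_v-\eta_{v'}\|_{TV}\leq\gamma^{-1}\sup_x\|P_v(\cdot|x)-P_{v'}(\cdot|x)\|_{TV}.
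\]
By (P2), $P_v(\cdot|x)$ is also continuous in $x$ in total variation. So for $k\geq1$ the $\lambda$-density of $X_k$ depends continuously on $(x,v)$ in $L^1(\lambda)$, which gives (A2).

For (M), let $\Delta=\mu-\mu'$, $\xi=(\Delta(x))_{x\in Y}$ and $\zeta=(\Delta(\flat),\Delta(Z_1),\Delta(Z_2))$. The off-diagonal part of $b$ on $Y\times Y$ has at most two non-zero entries in each row and column, each of modulus at most $2$. Its norm is therefore at most $4$, and
\[
\iint\varphi_1\,d\Delta\,d\Delta\geq|\xi|^2-C|\xi||\zeta|-C|\zeta|^2
\]
for a constant $C$ independent of $L$. Constants in $\varphi$ do not contribute, because $\Delta(\X)=0$. For large $L$ we get
\[
\iint\varphi\,d\Delta\,d\Delta\geq\tfrac12|\xi|^2+|\zeta|^2+\Delta(\circ)^2+\iint_{Z\times Z}e^{-(x-y)^2}\Delta(dx)\Delta(dy).
\]
The Gaussian has a positive Fourier transform, so the last term is positive unless $\Delta$ vanishes on $Z$. Thus the right side is positive unless $\Delta$ is carried by $*$, and in that case $\Delta=0$.
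\end{proof}

\section{\bf The Mean Field Game}\label{S-mfg}

A measure $\eta\in\G$ is an \emph{MFG solution} if $\eta=\eta_v$ for a control $v$ that minimizes the ergodic cost for $r(\cdot,\cdot,\eta)$. For costs that are affine in the measure, \cite[Definition~4.1]{biswas} reads as follows. A tuple $(\pi_1,\dots,\pi_N)\in\G^N$ is a \emph{private information equilibrium} if each $\pi_i$ is the invariant measure of a control that minimizes the ergodic cost for $r(\cdot,\cdot,\frac1n\sum_{j\neq i}\pi_j)$. Let $\eta_0$ be the invariant measure of the control $v\equiv0$.

\begin{theorem}\label{T-mfg}
The convex model satisfies (A1)--(A7) and (M). In both models $\eta_0$ is the only MFG solution, and $(\eta_0,\dots,\eta_0)$ is the only private information equilibrium for every $N\geq2$.
\end{theorem}

\begin{proof}
Let $\mu$ be a convex combination of elements of $\G$, and put $F_j=\int\varphi_j(\cdot,y)\mu(dy)$ for $j=0,1$. We have $\mu(\circ)\geq\gamma$ and $\mu(\flat)=\mu(\circ)\eps/22$. So \eqref{psi} gives, for $x\in\Ro$ and $a\in A$,
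\begin{equation}\label{adv}
\int F_1\,dP(\cdot|x,a)=\eps\int\psi_{x,a}\,d\mu\geq\eps\,(50\gamma\eps-20\eps)=25\eps^2 .
\end{equation}
Let $(V_0,\varrho)$ be a bounded solution of the Poisson equation of the collapsed chain with cost $F_0$. Then $\int V_0\,dP(\cdot|x,u)$ does not depend on $u$. By \eqref{neutral} and \eqref{adv}, the function $V=F_1+V_0$ satisfies
\[
V(x)+\varrho=\min_{u\in\U}\Big\{r(x,u,\mu)+\int V\,dP(\cdot|x,u)\Big\},
\]
and $u=0$ attains the minimum. Under (A3) this equation determines a bounded $V$ up to an additive constant.

In the convex model the expression in braces is a constant plus $\sum_a\kappa_a(x)u_a^2$. Here $\kappa_a(x)=1$ for $x\notin\Ro$, and $\kappa_a(x)\geq25\eps^2$ for $x\in\Ro$. Taking $\mu=\frac1N\sum_j\mu_j$ gives (A7).

In both models $0$ is the only minimizer on $\Ro$, and every $\eta_v$ charges every role. Hence $v\equiv0$ is optimal for each such $\mu$, and every optimal stationary control has invariant measure $\eta_0$. Both uniqueness statements follow.
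\end{proof}

\section{\bf $N$-person Games with Full Information}\label{S-nash}

A \emph{stationary strategy} is now a Borel map $\sigma_i\colon\X^N\to\Pm(\U)$. Given the configuration $\bx$, the players draw their actions independently, and the next configuration has law
\[
\bm P_{\bu}(\bx,\cdot)=\bigotimes_{j=1}^N P(\cdot|x_j,u_j).
\]
Let $\mu^i_t=\frac1n\sum_{j\neq i}\delta_{X^j_t}$. For a profile $\sigma=(\sigma_1,\dots,\sigma_N)$ and $\alpha\in(0,1)$, put
\begin{align*}
J^\alpha_i(\bx,\sigma)&=\E^\sigma_{\bx}\sum_{t\geq0}\alpha^t\,r(X^i_t,U^i_t,\mu^i_t),\\
J^1_i(\bx,\sigma)&=\limsup_{T\to\infty}\frac1T\,\E^\sigma_{\bx}\sum_{t<T}r(X^i_t,U^i_t,\mu^i_t).
\end{align*}
So $\alpha=1$ stands for the ergodic cost.

\begin{definition}\label{D-nash}
A stationary profile $\sigma$ is a \emph{stationary equilibrium from $\bx$} if $J^\alpha_i(\bx,\sigma)\leq J^\alpha_i(\bx,(\sigma_i',\sigma_{-i}))$ for every $i$ and every stationary strategy $\sigma'_i$.
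\end{definition}

This is a weak requirement. It concerns one initial configuration and only stationary deviations, and it does not ask for symmetry or subgame perfection. Our main result says that it cannot be met.

\begin{theorem}\label{T-main}
In the convex model and in the finite model, there is no stationary equilibrium from $\bx$ for any $N\geq3$, any $\alpha\in(0,1]$ and any $\bx\in\X^N$.
\end{theorem}

In particular, for every $N\geq3$ the ergodic Nash system
\[
V_i(\bx)+\varrho_i=\min_{u\in\U}\Big\{r\Big(x_i,u,\frac1n\sum_{j\neq i}\delta_{x_j}\Big)+\bm P_{u,\sigma_{-i}(\bx)}V_i(\bx)\Big\},\qquad 1\leq i\leq N,
\]
in which $\sigma_i(\bx)$ is to be carried by the minimizers, has no Borel solution $(V,\varrho,\sigma)$ with bounded $V$. Theorem~\ref{T-main} follows from a more precise statement, proved in Section~\ref{S-proof}.

\begin{theorem}\label{T-pair}
Consider the finite model with $N\geq3$, $\alpha\in(0,1]$ and any initial configuration. Against every stationary profile, player $1$ or player $2$ has a stationary deviation that strictly lowers its cost.
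\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T-main}]
Only the convex model needs an argument. Given a profile $\sigma$, let $\hat\sigma_j(\bx)$ choose $a\in A$ with probability $\int u_a^2\,\sigma_j(du|\bx)$, and choose $0$ otherwise. This is a profile of the finite model with the same kernel as $\sigma$. Its costs are no larger, since $c\geq0$. Theorem~\ref{T-pair} gives a profitable deviation from $\hat\sigma$, which we may take to use $0$ whenever the deviator is outside $\Ro$. This strategy has the same cost against $\sigma$ in the convex model, so it is profitable there too.
\end{proof}

In the rest of this section we work in the finite model and prepare the proof of Theorem~\ref{T-pair}. Define the \emph{reduced cost}
\[
g_i(\bx,\bu)=\eps^{-2}\sum_{j\neq i}\iint\varphi_1(y,y')\,P(dy|x_i,u_i)\,P(dy'|x_j,u_j).
\]
The collapsed chains of the players are independent and uncontrolled, so $\varphi_0$ contributes the same amount to $J_i^\alpha$ under every profile. The $\varphi_1$ part of the cost at time $t+1$ has conditional expectation $(\eps^2/n)\,g_i(\bm X_t,\bm U_t)$. Therefore
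\begin{equation}\label{reduce}
J^\alpha_i(\bx,\sigma)=C_i(\bx)+\frac{\alpha\eps^2}{n}\,\hat J_i(\bx,\sigma),
\end{equation}
where $C_i$ does not depend on $\sigma$, and $\hat J_i$ is defined like $J^\alpha_i$ with running cost $g_i$.

Let $n_i(\bx)$ be the number of $j\neq i$ with $x_j=\circ$, and let $E_i=\{\bx:n_i(\bx)<n/2\}$.

\begin{lemma}\label{L-g}
If $x_i\notin\Ro$ or $u_i=0$, then $g_i(\bx,\bu)=0$. Otherwise
\begin{equation}\label{glow}
g_i(\bx,\bu)\geq44\,n_i(\bx)-10\,\#\{j\neq i:x_j\in Z\cup\Ro\}.
\end{equation}
In all cases $g_i\geq-10n\Ind_{E_i}$ and $\bm P_{\bu}(\bx,E_i)\leq(3/5)^n$.
\end{lemma}

\begin{proof}
The first claim is \eqref{neutral}. In the remaining case, player $j$ contributes $\eps^{-1}\int\psi_{x_i,u_i}\,dP(\cdot|x_j,u_j)$ to $g_i$. By \eqref{psi} this is at least $50-5-1$ if $x_j=\circ$, at least $-10$ if $x_j\in Z$, at least $-1$ if $x_j\in\Ro$, and zero otherwise. This proves \eqref{glow}, and the bound $g_i\geq-10n\Ind_{E_i}$ follows.

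Under $\bm P_{\bu}(\bx,\cdot)$, the number of players $j\neq i$ outside $\circ$ is stochastically dominated by a binomial variable $B$ with parameters $n$ and $1/10$. Finally, $\mathbb{P}(B>n/2)\leq3^{-n}\,\E\,9^B=(3/5)^n$.
\end{proof}

Let $\bo=(\circ,\dots,\circ)$, $q=\gamma^N$ and $Q_{\bu}=\bm P_{\bu}-q\delta_{\bo}$. This kernel is non-negative, has mass $1-q$, and is absolutely continuous with respect to $\lambda^N$. Fix a stationary profile $\sigma$, and write $g^\sigma_i$ and $Q_\sigma$ for the cost and kernel that it induces. Define the bounded functions
\[
V_i=\sum_{t\geq0}(\alpha Q_\sigma)^t g^\sigma_i,\qquad
\Gamma_i(\bx,\bu)=g_i(\bx,\bu)+\alpha Q_{\bu}V_i(\bx).
\]
Then $V_i(\bx)=\Gamma_i(\bx,\sigma(\bx))$ for every $\bx$.

\begin{lemma}\label{L-V}
Suppose that, from some initial configuration, player $i$ has no profitable stationary deviation. Then:
\begin{enumerate}
\item[(i)] for $\lambda^N$-almost every $\bx$, the mixed action $\sigma_i(\bx)$ minimizes $\Gamma_i(\bx,\cdot,\sigma_{-i}(\bx))$;
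\item[(ii)] $-10<Q_{\bu}V_i(\bx)\leq0$ for all $\bx$ and $\bu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise there is an action $a$ for which the set
\[
B=\{\bx:\Gamma_i(\bx,a,\sigma_{-i}(\bx))<V_i(\bx)\}
\]
has $\lambda^N(B)>0$. Let $\sigma'$ be the profile in which player $i$ switches to $a$ on $B$. The function $\Theta(\bx)=\Gamma_i(\bx,\sigma'(\bx))-V_i(\bx)$ is negative on $B$ and zero elsewhere, and
\[
g_i^{\sigma'}=\Theta+V_i-\alpha\bm P_{\sigma'}V_i+\alpha qV_i(\bo).
\]
The same identity holds for $\sigma$ without the term $\Theta$. Summing over time, the change in $\hat J_i$ is the discounted sum of $\E^{\sigma'}\Theta(\bm X_t)$ if $\alpha<1$, and its Ces\`aro limit if $\alpha=1$. For $t\geq2$ the law of $\bm X_t$ is at least $q\lambda^N$, because $\bm X_{t-1}=\bo$ with probability at least $q$. So the change is negative, a contradiction by \eqref{reduce}.

(ii) The action $0$ has zero reduced cost. By (i), $V_i\leq\alpha Q_{0,\sigma_{-i}}V_i$ almost everywhere. Hence $s=\operatorname{ess\,sup}V_i$ satisfies $s\leq\alpha(1-q)s$, so $s\leq0$. This gives the upper bound. By Lemma~\ref{L-g},
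\begin{align*}
Q_{\bu}V_i=\sum_{t\geq0}\alpha^tQ_{\bu}Q_\sigma^tg_i^\sigma
&\geq-10n\Big(\frac35\Big)^n\sum_{t\geq0}(1-q)^t\\
&=-10\cdot\frac{10}{9}\,n\Big(\frac23\Big)^n>-10,
\end{align*}
since $n(2/3)^n\leq8/9$ for all integers $n\geq1$.
\end{proof}

Part (ii) is what excludes collective punishments. The joint chain returns to $\bo$ exponentially more often than it enters $E_i$, and only on $E_i$ can a player do better than the default action.

\begin{remark}\label{R-scope}
Theorem~\ref{T-main} is about exact equilibria. By Lemma~\ref{L-g} and \eqref{reduce}, no player can lower its ergodic cost by more than $\frac1{40}(3/5)^{N-1}$ by deviating from the profile $\sigma\equiv0$. So the MFG solution yields exponentially good approximate equilibria in games that have no exact stationary one.

All the results remain true if $\varphi$ is multiplied by any positive constant, so weak coupling alone does not restore existence. On the other hand, $c$ vanishes on $\Ro$, where (A7) comes from the kernel. We do not decide the case in which $c$ itself is uniformly convex, or the case of transition densities bounded away from zero.
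\end{remark}

\section{\bf Two-person Games}\label{S-two}

Under (A2) the control can act only at isolated states. To see this, let $x$ be a non-isolated point and let $u,u'\in\U$. Apply (A2) to the constant control $u$, and to the control that equals $u'$ at $x$ and $u$ elsewhere. Letting the initial state tend to $x$ gives $P(\cdot|x,u')=P(\cdot|x,u)$. A compact metric space has only countably many isolated points. This is why our example needs a third player to carry the continuous state.

\begin{theorem}\label{T-two}
Let $N=2$, and consider models in which $\U$ is finite, (A3) holds, and all the measures $P(\cdot|x,u)$ are absolutely continuous with respect to one measure $\lambda\in\Pm(\X)$.
\begin{enumerate}
\item[(a)] Suppose that $P(\cdot|x,u)$ does not depend on $u$ for $x$ outside a countable set. Then for each $\alpha\in(0,1]$ there is a profile that is a stationary equilibrium from every configuration.
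\item[(b)] There is a model in this class with no stationary equilibrium, for any $\alpha\in(0,1]$ and from any configuration. Its kernel is continuous in total variation, and its cost is pairwise, independent of the action and monotone in the non-strict sense.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We adapt the argument for additive games in \cite{HPRV}. Enlarge $\lambda$ so that its set $D$ of atoms contains the countable set in the hypothesis. Put $Q_{\bu}=\bm P_{\bu}-\gamma^2\nu^2$. For $V=(V_1,V_2)$ in $L^\infty(\lambda^2)^2$ let
\[
\Gamma^V_i(\bx,\bu)=r(x_i,u_i,\delta_{x_{3-i}})+\alpha Q_{\bu}V_i(\bx).
\]
This is defined for every $\bx$, and for fixed $(\bx,\bu)$ it is weak$^*$ continuous in $V$. Off $D\times D$ at most one player affects $Q_{\bu}$. There $\Gamma^V_i$ is the sum of a function of $u_1$ and a function of $u_2$.

Let $\mathcal K$ be the set of pairs $(V,\sigma)$ with $\|V_i\|_\infty\leq\gamma^{-2}\|r\|_\infty$ and $\sigma$ a stationary profile modulo $\lambda^2$-null sets. In the weak$^*$ topology $\mathcal K$ is convex, compact and metrizable. To $(V,\sigma)$ assign the set of all $(V',\sigma')$ such that, almost everywhere and for $i=1,2$,
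\[
V_i'=\Gamma_i^V(\cdot,\sigma),\qquad \sigma'_i\text{ minimizes }\Gamma^V_i(\bx,\cdot,\sigma_{-i}(\bx)).
\]
This is a non-empty convex subset of $\mathcal K$.

We check that the graph is closed. On $D\times D$, weak$^*$ convergence is pointwise convergence. Off $D\times D$, the function $V_i'$ is affine in $\sigma$. The non-negative excess of the cost of $\sigma_i'$ over the minimum is affine in $\sigma_i'$ and does not involve $\sigma_{-i}$. In both expressions the coefficients converge boundedly and pointwise when $V$ converges, so both conditions pass to the limit.

The Kakutani--Fan--Glicksberg theorem now gives a fixed point $(V,\sigma)$. Its exceptional null set lies off $D\times D$, where each player has a dominant action. Redefine $\sigma$ there to use these actions, and set $V_i=\Gamma^V_i(\cdot,\sigma)$ everywhere. This does not change $\Gamma^V$. We obtain, at every $\bx$,
\[
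V_i(\bx)+\alpha\gamma^2\nu^2(V_i)=\min_{u}\big\{r(x_i,u,\delta_{x_{3-i}})+\alpha\bm P_{u,\sigma_{-i}(\bx)}V_i(\bx)\big\},
\]
with the minimum attained by $\sigma_i(\bx)$. Summing over time shows that no deviation is profitable.

(b) Starting from the finite model, take the state space $\X\times\X$, the kernel $P(\cdot|x,u)\otimes P(\cdot|x',0)$, and the cost $\int\Phi((x,x'),(y,y'))\,\mu(dy,dy')$, where
\[
\Phi=\varphi(x,x')+\varphi(x',x)+\varphi(x,y)+\varphi(x,y')+\varphi(x',y)+\varphi(x',y').
\]
The kernel is continuous in total variation, dominated by $\lambda^2$, and minorized by $\gamma^2\delta_{(\circ,\circ)}$. Monotonicity follows from the proof of Lemma~\ref{L-hyp}, applied to the sum of the two marginals of $\mu-\mu'$.

The two-person game of this model is the four-person game of the finite model, in which persons $3$ and $4$ always use $0$ and player $i$ holds persons $i$ and $i+2$. Player $i$ pays three times the sum of their two costs. By Lemma~\ref{L-g} and \eqref{reduce}, the cost of person $i+2$ does not depend on the strategies. Now apply Theorem~\ref{T-pair} with $N=4$.
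\end{proof}

\section{\bf Proof of Theorem~\ref{T-pair}}\label{S-proof}

\subsection{A stopping game}
For $0<\beta<1/2$ define an operator on $L^2(Z)$ by
\[
Kw(z)=\beta\int_Ze^{-(z-y)^2}w(y)\,dy .
\]
It is self-adjoint and non-negative, and its norm is at most $2\beta<1$.

The function $e^{z^2}Kw(z)=\beta\int_Ze^{2zy}e^{-y^2}w(y)\,dy$ extends to an entire function of $z$. If it vanishes identically, then all moments of $e^{-y^2}w(y)$ vanish, and $w=0$. Hence
\begin{equation}\label{unique}
\text{either } w=0\text{ a.e. on }Z,\quad\text{or } Kw\text{ has only finitely many zeros in }Z.
\end{equation}

\begin{lemma}\label{L-stop}
There are no Borel functions $p_1,p_2\colon Z\to[0,1]$ and bounded Borel functions $w_1,w_2$ with the following property. For $k=1,2$ and almost every $z\in Z_k$, choosing $e_d=1$ with probability $p_d(z)$ is a Nash equilibrium of the $2\times2$ game in which player $d$ picks $e_d\in\{0,1\}$ and pays
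\[
\ell^k_d(e_1,e_2)+e_k\,Kw_d(z),
\]
and $w_d(z)$ is the expected cost of player $d$ in this equilibrium.
\end{lemma}

\begin{proof}
Suppose that such functions exist. All statements below hold almost everywhere. Put $\omega_d=Kw_d$, let $\theta=p_k$ on $Z_k$, and let $f_d$ be the expected value of $\ell^k_d$ on $Z_k$. Then $w_d=f_d+\theta\omega_d$. By \eqref{ell} the best response conditions include the following.
\begin{itemize}
\item[(S1)] On $Z_1$, $p_1=1$ where $\omega_1<0$, and $p_1=0$ where $\omega_1>0$.
\item[(S2)] On $Z_1$, $p_2=1$ where $p_1>\frac12$, and $p_2=0$ where $p_1<\frac12$.
\item[(S3)] On $Z_2$, $p_2=1$ where $\omega_2<0$, and $p_2=0$ where $\omega_2>0$.
\end{itemize}

Suppose first that $w_1=0$. Then $\omega_1=0$ and $f_1=0$, so $p_2=\frac12$ on all of $Z$. By (S3), $\omega_2=0$ on $Z_2$, and \eqref{unique} gives $w_2=0$ and $\omega_2=0$ on all of $Z$. By (S2), $p_1=\frac12$ on $Z_1$. But then $w_2=f_2=\frac12$ on $Z_1$, a contradiction.

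So $w_1\neq0$, and $\omega_1$ has finitely many zeros. By (S1) and (S2), $p_1=p_2=\Ind_{\{\omega_1<0\}}$ on $Z_1$. Together with (S3) this gives
\[
f_1=f_2=-\operatorname{sgn}\omega_1\ \text{ on }Z_1,\qquad f_2=0\ \text{ and }\ f_1\omega_2=|\omega_2|\ \text{ on }Z_2 .
\]
Solving $\omega_d=Kf_d+K\theta\omega_d$, we find $\omega_d=Hf_d$, where
\[
H=\sum_{j\geq0}(K\theta)^jK=K^{1/2}\big(I-K^{1/2}\theta K^{1/2}\big)^{-1}K^{1/2}.
\]
Since $0\leq\theta\leq1$ and $\|K\|<1$, the operator $H$ is self-adjoint and non-negative. Therefore
\[
0>-\int_{Z_1}|\omega_1|=\langle f_2,Hf_1\rangle=\langle f_2,Hf_2\rangle+\langle\omega_2,f_1-f_2\rangle\geq\int_{Z_2}|\omega_2|\geq0,
\]
again a contradiction.
\end{proof}

\subsection{Reduction to the stopping game}

\begin{proof}[Proof of Theorem~\ref{T-pair}]
Suppose that neither player $1$ nor player $2$ can gain by a stationary deviation from $\sigma$. Then Lemma~\ref{L-V} applies to both. Throughout, $i\in\{1,2\}$.

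Let $\X_d$ consist of $*$, the two roles $(d,0)$ and $(d,1)$, and the marks of these roles. Define
\begin{align*}
S_0&=\X_1\times\X_2\times Z\times\{*\}^{N-3},\\
S&=(\X_1\cup\{\circ\})\times(\X_2\cup\{\circ\})\times(Z\cup\{\circ\})\times\{*,\circ\}^{N-3}.
\end{align*}
Thus $S_0$ is the set of configurations in $S$ with no coordinate equal to $\circ$. On $S$ the actions of the players $j\geq3$ have no effect. From $S_0$ the next configuration lies in $S$, and it lies in $S_0$ with probability at most $(2\eps)^N\leq10^{-3}$.

The set $S$ is a finite union of points and copies of $Z$. On each of them $\lambda^N$ is a positive multiple of counting measure or Lebesgue measure. Statements about optimality and values on $S$ are meant almost everywhere.

For $\bx\in S$, obtain $\bar\bx$ by replacing each of $x_1,x_2$ by $*$ unless it equals $\circ$. Put
\[
D_i(\bx)=V_i(\bx)-V_i(\bar\bx).
\]
No player is in a role at $\bar\bx$. So the kernel there is uncontrolled, and $V_i(\bar\bx)=\alpha QV_i(\bar\bx)$.

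\smallskip
\emph{Step 1: $D_i=0$ on $S\setminus S_0$.}
Let $\bx\in S\setminus S_0$, and suppose that $x_i\in\Ro$. Then $n_i(\bx)\geq1$, and at most two other players are in $Z\cup\Ro$. By \eqref{glow}, every action in $A$ has reduced cost at least $24$, whereas the action $0$ has reduced cost zero. By Lemma~\ref{L-V}(ii), the continuation terms differ by less than $10$. So player $i$ uses $0$.

This holds for $i=1$ and $i=2$. Hence $g_i^\sigma(\bx)=0$, and by (P3) the next configuration has the same law from $\bx$ as from $\bar\bx$. Therefore $V_i(\bx)=V_i(\bar\bx)$.

\smallskip
\emph{Step 2: the equation on $S_0$.}
Write points of $S_0$ as $\bx=(x_1,x_2,z)$. If $\bm y$ has law $\bm P_{\bu}(\bx,\cdot)$, then $\bar{\bm y}$ has law $\bm P(\bar\bx,\cdot)$, whatever $\bu$ is. Consequently
\begin{equation}\label{Deq}
\Gamma_i(\bx,\bu)-V_i(\bar\bx)=g_i(\bx,\bu)+\alpha\bm P_{\bu}D_i(\bx).
\end{equation}
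So $\sigma_i(\bx)$ minimizes the right side against $\sigma_{-i}(\bx)$, and the minimum is $D_i(\bx)$. By Step 1,
\begin{equation}\label{PD}
\alpha\bm P_{\bu}D_i(\bx)=\sum_{y_1\in\X_1,\ y_2\in\X_2}P(y_1|x_1,u_1)\,P(y_2|x_2,u_2)\;T\big[D_i(y_1,y_2,\cdot)\big](z),
\end{equation}
where
\[
Tw(z)=\alpha\eps(2\eps)^{N-3}\int_Ze^{-(z-y)^2}w(y)\,dy .
\]

Call $(x_1,x_2)=((1,1),(2,1))$ the \emph{active pair}, and put $m_k(z)=\int_{Z_k}e^{-(z-y)^2}dy$. Suppose that $x_i\in\Ro$ and $u_i=(k,e_i)$. The sets $\X_1$ and $\X_2$ share only $*$, so the diagonal of $b$ does not contribute to $g_i$. We get
\begin{equation}\label{gS}
g_i(\bx,\bu)=-10\,m_k(z)+\ell^k_i(e_1,e_2),
\end{equation}
where the last term is present only if $(x_1,x_2)$ is the active pair and $u_{3-i}=(k,e_{3-i})$.

\smallskip
\emph{Step 3: at $z\in Z_k$, players in a role use only actions of type $k$.}
By \eqref{gS}, $|g_i|\leq12$ on $S_0$. Then \eqref{Deq} gives $\|D_i\|_\infty\leq12+10^{-3}\|D_i\|_\infty$ on $S_0$. So the term \eqref{PD} has modulus less than $1/50$.

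For $z\in Z_k$ we have $m_k(z)\geq2/3$, by $e^{-s^2}\geq1-s^2$, and $m_{3-k}(z)\leq e^{-4}<1/6$. Thus an action of type $k$ has reduced cost at most $-14/3$. An action of the other type has reduced cost at least $-11/3$, and the action $0$ has reduced cost zero. The gap is at least $1$, which proves the claim.

\smallskip
\emph{Step 4: conclusion.}
Let $m=m_k$ on $Z_k$, and let $\rho$ be the bounded solution of $\rho=-10m+2\eps^2T\rho$. Define
\[
W_i(\bx)=D_i(\bx)-\rho(z)\Ind_{\{x_i\in\Ro\}}\quad\text{on }S_0,\qquad W_i=0\quad\text{off }S_0 .
\]
A player in a role who uses an action in $A$ is next in a role with probability $\eps$. A player in $\X_i\setminus\Ro$ is never next in a role. The other player stays in $\X_{3-i}$ with probability $2\eps$. So if $z\in Z_k$ and the players in roles use actions $(k,e_d)$, the right side of \eqref{Deq} equals
\begin{equation}\label{Weq}
\rho(z)\Ind_{\{x_i\in\Ro\}}+\ell^k_i(e_1,e_2)\Ind_{\{(x_1,x_2)\text{ is the active pair}\}}+\alpha\bm P_{\bu}W_i(\bx).
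\end{equation}

Within $S_0$, the active pair can be reached only from the active pair. On the remaining part of $S_0$ we therefore have $W_i=\alpha\bm P_\sigma W_i$, with a kernel of mass at most $10^{-3}$ that stays in this part. Hence $W_i=0$ there.

Let $w_i(z)$ be the value of $W_i$ at the active pair. Let $p_i(z)$ be the probability that player $i$ chooses $e_i=1$ at this configuration. By (P4), both players remain active with probability $\eps^2e_k$. So at the active pair \eqref{Weq} becomes
\[
\rho(z)+\ell^k_i(e_1,e_2)+e_k\,\eps^2Tw_i(z).
\]
The term $\rho(z)$ does not depend on $(e_1,e_2)$. The operator $\eps^2T$ is $K$ with $\beta=\alpha\eps^3(2\eps)^{N-3}\in(0,1/2)$. By Steps 2 and 3, the functions $p_1,p_2,w_1,w_2$ have the property that Lemma~\ref{L-stop} excludes. This contradiction completes the proof.
\end{proof}

\end{document}
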